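\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\SN}{\mathbb S_N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\BB}{\mathbf B}
\newcommand{\BJ}{\mathbf J}
\newcommand{\BF}{\mathbf F}
\newcommand{\BM}{\mathbf M}
\newcommand{\BV}{\mathbf V}
\newcommand{\BW}{\mathbf W}
\newcommand{\BX}{\mathbf X}
\newcommand{\BI}{\mathbf I}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\qs}{q_\star}
\newcommand{\Es}{E_\star}
\newcommand{\Gs}{G_\star}
\newcommand{\sv}{\mathsf v}
\newcommand{\sw}{\mathsf w}
\newcommand{\sA}{\mathsf A}
\newcommand{\cpt}{\mathsf{CP}}
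\newcommand{\err}{\mathsf{Err}}
\newcommand{\CL}{\mathcal L}
\newcommand{\CU}{\mathcal U}
\newcommand{\Crt}{\mathscr C_N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nsp}{\nabla_{\mathrm{sp}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Spin glass dynamics by integration by parts]
{Dynamics for spherical spin glasses near a critical point:\\
a short proof by Gaussian integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 82C44; Secondary 82C31, 60H10, 60K35}

\begin{abstract}
We give a short proof of the Dembo--Subag limit theorems for the Langevin
dynamics of spherical mixed $p$-spin models started at a given overlap with a
critical point of the energy. As in their work, the mixture is finite, the
spherical constraint is soft and the time horizon is fixed. The limiting
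equations are read off two Gaussian integrations by parts, one in the noise and
one in the disorder, with the response given by the normalized trace of the
linearized flow. In the statements averaged over critical points (in
expectation, or in probability when the number of such points is comparable to
its mean), we also remove the lower bound on the radial derivative.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field spin glasses are among the few disordered systems whose relaxation
out of equilibrium is governed, at large size, by a closed set of equations
(see the survey \cite{BCKM}). We are concerned here with deriving such equations
when the initial state depends on the disorder. For $\bx,\by\in\R^N$ write
$\langle\bx,\by\rangle$ and $\|\bx\|$ for the Euclidean inner product and norm,
and set
\[
\bx\cdot\by:=N^{-1}\langle\bx,\by\rangle,\qquad |\bx|:=N^{-1/2}\|\bx\|,\qquad
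\SN:=\{\bx\in\R^N:|\bx|=1\}.
\]
The model is the diffusion
\begin{equation}\label{eq:sde}
d\bx_t=-f'(|\bx_t|^2)\bx_t\,dt-\beta\nabla H_\BJ(\bx_t)\,dt+d\BB_t,
\end{equation}
driven by a standard Brownian motion $\BB$ in $\R^N$, in the random potential
\begin{equation}\label{eq:pot}
H_\BJ(\bx):=\sum_{p=2}^m b_pN^{\frac{1-p}2}\sum_{i_1,\dots,i_p=1}^N
J_{i_1\cdots i_p}x^{i_1}\cdots x^{i_p},\qquad b_m\neq0 .
\end{equation}
The couplings $\BJ$ are i.i.d.\ standard Gaussian, independent of $\BB$. Thus
$H_\BJ$ is a centered Gaussian field with
\begin{equation}\label{eq:cov}
\Cov(H_\BJ(\bx),H_\BJ(\by))=N\nu(\bx\cdot\by),\qquad
\nu(r):=\sum_{p=2}^m b_p^2r^p .
\end{equation}
(Collecting equal monomials in \eqref{eq:pot} gives the parametrization of
\cite{BDG,DS}.) The model is \emph{pure} if $\nu$ is a monomial and \emph{mixed}
otherwise. The function $f$ provides a soft spherical constraint. We assume
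throughout that $f'$ is locally Lipschitz on $[0,\infty)$ and that
\begin{equation}\label{eq:f}
\inf_{r\ge0}\{f'(r)-Ar^{2k-1}\}>-\infty\qquad\text{for some }A>0,\ k>m/4 .
\end{equation}

One sends $N\to\infty$ with $s,t$ in a fixed interval $[0,T]$, and follows the
correlation and the integrated response,
\[
C_N(s,t):=\bx_s\cdot\bx_t,\qquad \chi_N(s,t):=\bx_s\cdot\BB_t .
\]
For $\bx_0$ independent of $\BJ$, equations for their limits were found by
Crisanti, Horner and Sommers \cite{CHS} and by Cugliandolo and Kurchan
\cite{CK}, and were proved by Ben Arous, Dembo and Guionnet \cite{BDG}. See
\cite{DGM} for the passage to a hard constraint and \cite{AB} for a recent
non-reciprocal variant. At very low temperature, however, the Gibbs measure of
pure models, and of small perturbations of them, is carried by bands around deep
critical points of $H_\BJ$ \cite{BSZ,S2}. This led Dembo and Subag \cite{DS} to
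start \eqref{eq:sde} in such a band, and later to treat Gibbs distributed
initial states \cite{DS2}. Our purpose is to give a short and self-contained
proof of the two main results of \cite{DS}, which are Theorems 1.1 and 1.5 there.

To state them, fix $\qs>0$ and $q_o\in[-\qs,\qs]$. Given $\bs\in\qs\SN$, draw
$\bx_0$ uniformly from $\{\bx\in\SN:\bx\cdot\bs=q_o\}$, independently of
$(\BJ,\BB)$, and let
\[
q_N(s):=\bx_s\cdot\bs,\qquad H_N(s):=-N^{-1}H_\BJ(\bx_s).
\]
The point $\bs$ is critical for the restriction of $H_\BJ$ to $\qs\SN$, with
energy $-NE$ and radial derivative $-\|\bs\|G$, on the event
\[
\cpt(E,G,\bs):=\{H_\BJ(\bs)=-NE,\ \nabla H_\BJ(\bs)=-G\bs\}.
\]
Conditioning on it means Gaussian conditioning of $\BJ$ on an affine subspace.
We call $(E,G)$ \emph{admissible} if this subspace is non-empty. This always
holds in the mixed case, and amounts to $G=mE/\qs^2$ in the pure case. For such
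$(E,G)$ and $\psi(r):=r\nu''(r)+\nu'(r)$, set
\begin{equation}\label{eq:v}
\sv(r):=\big\langle\sw(r),\Sigma^{-1}(E,G)\big\rangle,\qquad
\sw(r):=\Big(\nu(r),\frac{r\nu'(r)}{\qs^2}\Big),\qquad
\Sigma:=\begin{bmatrix}\nu(\qs^2)&\nu'(\qs^2)\\
\nu'(\qs^2)&\qs^{-2}\psi(\qs^2)\end{bmatrix}.
\end{equation}
In the pure case $\Sigma$ has rank one, $\Sigma^{-1}$ is its pseudo-inverse, and
$\sv(r)=E(r/\qs^2)^m$. We write $\sv_\star$ when $(E,G)=(\Es,\Gs)$.

The limiting equations, posed on $\Delta_T:=\{(s,t):0\le t\le s\le T\}$ and
understood in integrated form, are
\begin{align}
\partial_sR(s,t)&=-f'(K(s))R(s,t)
+\beta^2\int_t^sR(s,u)\nu''(C(s,u))R(u,t)\,du,\label{eq:R}\\
\partial_sC(s,t)&=-f'(K(s))C(s,t)+\beta q(t)\sv_\star'(q(s))\notag\\
&\quad+\beta^2\int_0^sR(s,u)\Big[\nu''(C(s,u))C(u,t)
-\frac{q(t)\nu''(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du\notag\\
&\quad+\beta^2\int_0^tR(t,u)\Big[\nu'(C(s,u))
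-\frac{\nu'(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du,\label{eq:C}\\
\partial_sq(s)&=-f'(K(s))q(s)+\beta\qs^2\sv_\star'(q(s))\notag\\
&\quad+\beta^2\int_0^sR(s,u)\Big[\nu''(C(s,u))q(u)
-\frac{\qs^2\nu''(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du,\label{eq:q}\\
\partial_sK(s)&=1-2f'(K(s))K(s)+2\beta q(s)\sv_\star'(q(s))\notag\\
&\quad+2\beta^2\int_0^sR(s,u)\Big[\psi(C(s,u))
-\frac{\psi(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du,\label{eq:K}\\
H(s)&=\sv_\star(q(s))+\beta\int_0^sR(s,u)\Big[\nu'(C(s,u))
-\frac{\nu'(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du,\label{eq:H}
\end{align}
subject to
\begin{equation}\label{eq:bc}
R(s,s)=1,\quad C(s,t)=C(t,s),\quad C(s,s)=K(s),\quad K(0)=1,\quad q(0)=q_o .
\end{equation}
Given a solution, put $R(s,t):=0$ for $t>s$ and
$\chi(s,t):=\int_0^tR(s,u)\,du$. With $\|\cdot\|_\infty$ the supremum over
$s,t\in[0,T]$, let
\[
\err_N(\bs):=\|C_N-C\|_\infty\wedge1+\|\chi_N-\chi\|_\infty\wedge1
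+\|q_N-q\|_\infty\wedge1+\|H_N-H\|_\infty\wedge1 .
\]

\begin{theo}\label{thm:cond}
Let $f'$ be locally Lipschitz and satisfy \eqref{eq:f}. Fix $\beta\ge0$,
$T<\infty$, $\qs>0$, $|q_o|\le\qs$ and an admissible pair $(\Es,\Gs)$. For each
$N$ let $\bs\in\qs\SN$ be arbitrary.

\noindent{\rm(a)} The system \eqref{eq:R}--\eqref{eq:bc} has exactly one bounded
continuous solution $(R,C,q,K,H)$ on $\Delta_T$, and this solution is Lipschitz.

\noindent{\rm(b)} With $\BJ$ conditioned on $\cpt(\Es,\Gs,\bs)$, as $N\to\infty$
the functions $(C_N,\chi_N,q_N,H_N)$ converge to $(C,\chi,q,H)$ uniformly on
$[0,T]^2$, almost surely and in $L_p$ for every $p<\infty$.

\noindent{\rm(c)} For each $\epsilon>0$ there is $\delta>0$ such that, for all
large $N$ and all admissible $(E,G)$ with $|E-\Es|+|G-\Gs|\le\delta$,
\begin{equation}\label{eq:exp}
\P\big(\err_N(\bs)>\epsilon\,\big|\,\cpt(E,G,\bs)\big)\le e^{-\delta N}.
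\end{equation}
\end{theo}

\begin{remark}
Parts {\rm(a)} and {\rm(b)} are \cite[Theorem 1.1]{DS}. The polynomial upper
bound on $f'$ assumed there is not needed. Part {\rm(c)} is the form in which we
use the result below. An exponential rate, in a related setting, also appears in
\cite[Theorem 1.8(a)]{DS2}.
\end{remark}

The second theorem is about the unconditioned model. For open intervals
$I_N,I_N'$, let $\Crt$ be the set of $\bs\in\qs\SN$ such that $\cpt(E,G,\bs)$
occurs for some $(E,G)\in I_N\times I_N'$. Write $\P_{\BJ,\bs}$ for the law of
$(\bx,\BB)$ given $\BJ$, when $\bx_0$ is drawn around $\bs$ as above.

\begin{theo}\label{thm:uncond}
In the setting of Theorem \ref{thm:cond}, suppose that both endpoints of $I_N$
tend to $\Es$ and both endpoints of $I_N'$ tend to $\Gs$. For each $\epsilon>0$
there is $\delta>0$ such that, for all large $N$,
\begin{equation}\label{eq:annealed}
\E\Big[\sum_{\bs\in\Crt}\P_{\BJ,\bs}(\err_N(\bs)>\epsilon)\Big]
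\le e^{-\delta N}\,\E\#\Crt .
\end{equation}
If moreover
\begin{equation}\label{eq:count}
\lim_{a\downarrow0}\liminf_{N\to\infty}\P(\#\Crt>a\,\E\#\Crt)=1,
\end{equation}
then $\P(\Crt\neq\emptyset)\to1$ and, conditionally on $\Crt\ne\emptyset$,
\begin{equation}\label{eq:quenched}
\frac1{\#\Crt}\sum_{\bs\in\Crt}\P_{\BJ,\bs}(\err_N(\bs)>\epsilon)
\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{theo}

This contains \cite[Theorem 1.5]{DS}, which has $o(1)$ in place of
$e^{-\delta N}$ and requires $\Es>0$ and $\Gs>2\sqrt{\nu''(\qs^2)}$. The latter
condition makes the typical point of $\Crt$ a local minimum, whereas Theorem
\ref{thm:uncond} covers saddles as well. Admissibility is no restriction, since
without it $\Crt$ is empty for large $N$. Hypothesis \eqref{eq:count} is that of
\cite{DS}; see \cite{BSZ,S1} for cases in which it holds.

The derivation in \cite{DS}, like that in \cite{BDG}, conditions the disorder on
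the trajectory by means of Girsanov's formula. It thereby arrives at integral
equations for seventeen functions, from which the existence of $R$ and the system
\eqref{eq:R}--\eqref{eq:H} are then extracted. We instead differentiate the
trajectory with respect to its Gaussian inputs. The response is then present
already at finite $N$, as the normalized trace of the linearized flow.
Integration by parts in $\BB$ links it to $\chi_N$. Integration by parts in $\BJ$
gives the mean energy at the point $\bx_s+\theta\by$, for
$\by\in\{\bx_t,\BB_t,\bs\}$. This is a polynomial in $\theta$, whose constant
term yields \eqref{eq:H} and whose linear term yields
\eqref{eq:R}--\eqref{eq:K}. The trace enters both identities linearly, so only
the four functions in Theorem \ref{thm:cond} need to self-average. No change of
measure, stochastic integral or time discretization is involved.

Several ingredients are borrowed. Expressing the correlation with a Gaussian
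force through a response goes back at least to Novikov \cite{Nov} and is routine
in physics. Combining integration by parts with concentration is a standard
method for Gaussian random matrices \cite{PS}. For training dynamics with
Gaussian data, Bosch \cite{Bosch} recently used integration by parts along an
interpolation, with responses given by normalized traces (see \cite{CCM} for the
approach by message passing). From \cite{BDG,DS} we keep the scheme of
localization, compactness and uniqueness, the description of the conditional
field, and the use of the Kac--Rice formula together with the Cauchy--Schwarz
inequality. No result of these papers is used. Beyond textbook facts on Gaussian
measures and ordinary differential equations, we quote only the Kac--Rice formula
and a bound on the mean eigenvalue density of the GOE, both for Theorem
\ref{thm:uncond} alone. We do not revisit the analysis in \cite{DS} of the
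limiting equations themselves (hard constraint and large times).

In Section \ref{sec:cond} we deduce Theorem \ref{thm:cond} from four
propositions, and prove the routine ones. The other two, Propositions
\ref{prop:ibp} and \ref{prop:limit}, are the core of the argument and are proved
in Section \ref{sec:ibp}. Section \ref{sec:crit} contains the proof of Theorem
\ref{thm:uncond}.

\section{Proof of Theorem \ref{thm:cond} with non-random $\bx_0$}\label{sec:cond}

Throughout, $N\ge2$ and $c$ denotes finite positive constants that depend only on
$(\nu,f,\beta,T,\qs,\Es,\Gs)$. We view $\BJ$ as a standard Gaussian vector in
$\R^d=\bigoplus_{p=2}^m(\R^N)^{\otimes p}$, and let $\Pi$ be the orthogonal
projection onto the linear subspace $\cpt(0,0,\bs)$. Then
\[
H_o(\bx):=H_{\Pi\BJ}(\bx)=\sum_{\alpha=1}^dJ_\alpha\phi_\alpha(\bx)
\]
for some non-random polynomials $\phi_\alpha$.

\begin{lem}\label{lem:field}
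For admissible $(E,G)$, the law of $H_\BJ$ given $\cpt(E,G,\bs)$ is that of
$\bx\mapsto H_o(\bx)-N\sv(\bx\cdot\bs)$. Moreover,
\begin{equation}\label{eq:Gamma}
\Cov(H_o(\bx),H_o(\by))=\sum_\alpha\phi_\alpha(\bx)\phi_\alpha(\by)
=N\Gamma(\bx\cdot\by,\bx\cdot\bs,\by\cdot\bs)
\end{equation}
for a polynomial $\Gamma$ that does not depend on $N$ and satisfies
\[
\partial_r\Gamma(r,a,b)=\Phi(r,a,b):=\nu'(r)-\frac{\nu'(a)\nu'(b)}{\nu'(\qs^2)} .
\]
\end{lem}

\begin{proof}
The event $\cpt(E,G,\bs)$ says that $\partial_\be H_\BJ(\bs)=0$ for all
$\be\perp\bs$, and that
$Y:=(H_\BJ(\bs),\qs^{-2}\langle\bs,\nabla H_\BJ(\bs)\rangle)$ equals $-N(E,G)$.
Differentiating \eqref{eq:cov} gives, for $\be,\be'\perp\bs$,
\begin{gather*}
\Cov(H_\BJ(\bx),\partial_\be H_\BJ(\bs))=\nu'(\bx\cdot\bs)\langle\bx,\be\rangle,
\qquad
\Cov(\partial_\be H_\BJ(\bs),\partial_{\be'}H_\BJ(\bs))
=\nu'(\qs^2)\langle\be,\be'\rangle,\\
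\Cov(H_\BJ(\bx),Y)=N\sw(\bx\cdot\bs),\qquad \Cov(Y,Y)=N\Sigma,\qquad
\Cov(\partial_\be H_\BJ(\bs),Y)=0 .
\end{gather*}
By Gaussian regression the conditional mean is $-N\sv(\bx\cdot\bs)$, and the
centered part $H_o$ has the covariance \eqref{eq:Gamma} with
\[
\Gamma(r,a,b)=\nu(r)-\Big(r-\frac{ab}{\qs^2}\Big)\frac{\nu'(a)\nu'(b)}{\nu'(\qs^2)}
-\langle\sw(a),\Sigma^{-1}\sw(b)\rangle .\qedhere
\]
\end{proof}

Any two pairs $(\bs,\bx_0)$ with $|\bs|=\qs$, $|\bx_0|=1$ and
$\bx_0\cdot\bs=q_o$ are related by an orthogonal map. By Lemma \ref{lem:field}
and the rotation invariance of $\BB$, the conditional law of
$\CU_N:=\{C_N,\chi_N,q_N,H_N\}$ is the same for all such pairs. We therefore fix
one of them, so the only randomness left is
$\omega:=(\BJ,\BB)$, under its unconditional Gaussian law. The dynamics is now
\begin{equation}\label{eq:int}
\bx_s=\bx_0+\BB_s+\int_0^s\BF(\bx_u)\,du,\qquad
\BF(\bx):=-f'(|\bx|^2)\bx+\beta\sv'(\bx\cdot\bs)\bs-\beta\nabla H_o(\bx),
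\end{equation}
and $H_N(s)=\sv(q_N(s))-N^{-1}H_o(\bx_s)$. We regard all members of $\CU_N$ as
functions on $[0,T]^2$.

To have a continuously differentiable drift, we also allow $f'$ in \eqref{eq:int}
to be replaced by
\[
f_N'(r):=N\int_r^{r+1/N}f'(u)\,du .
\]
These functions are $C^1$ and satisfy \eqref{eq:f} uniformly in $N$. On each
bounded interval, both $f_N''$ and $N(f_N'-f')$ are bounded uniformly in $N$. A
\emph{system} is \eqref{eq:int} with $f'$ or $f_N'$, and with admissible $(E,G)$
such that $|E-\Es|+|G-\Gs|\le1$. The \emph{reference system} is the one with
$f_N'$ and $(\Es,\Gs)$.

All our estimates are in terms of the seminorm
\[
\Lambda(\omega):=N^{-1/2}\max_{2\le p\le m}\|(\Pi\BJ)_p\|_\op+\sup_{t\le T}|\BB_t| .
\]
Here $(\cdot)_p$ is the component in $(\R^N)^{\otimes p}$, and $\|\cdot\|_\op$ is
its norm as a $p$-linear form on Euclidean $\R^N$. Directly from \eqref{eq:pot},
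for $\rho\ge1$ and $|\bx|\le\rho$,
\begin{equation}\label{eq:Hbd}
N^{-1}|H_o(\bx)|+\rho|\nabla H_o(\bx)|+\rho^2\|\nabla^2H_o(\bx)\|_\op
\le c\Lambda\rho^m .
\end{equation}
Recall that a function $V$ of a Gaussian element which is $\kappa$-Lipschitz for
the Cameron--Martin norm satisfies $\P(|V-\E V|>r)\le2e^{-r^2/(2\kappa^2)}$ (see
\cite[Section 4.5]{Bog}). Since $\Lambda$ is at most $\sqrt{(1+T)/N}$ times that
norm,
\begin{equation}\label{eq:conc}
|V(\omega)-V(\omega')|\le c\Lambda(\omega-\omega')\ \ \forall\,\omega,\omega'
\quad\Longrightarrow\quad
\P(|V-\E V|>r)\le2e^{-Nr^2/c}\ \ \forall\,r>0 .
\end{equation}

Next, $\E\Lambda\le c$. For the Brownian term this is Doob's inequality. For the
other term, take a $\frac1{2m}$-net of the unit sphere with at most $(4m+1)^N$
points. Restricting the arguments of a $p$-linear form to this net loses at most
a factor $2$, and the maximum modulus of $e^{cN}$ centered Gaussians of variance
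at most one has mean at most $c\sqrt N$. Applying \eqref{eq:conc} to $V=\Lambda$,
we can thus fix $L\le c$ such that
\begin{equation}\label{eq:tail}
\P(\Lambda>L)\le2e^{-N},\qquad\text{and}\qquad
\sup_N\E\Lambda^p<\infty\quad\forall\,p<\infty .
\end{equation}
We localize by means of
\[
\zeta:=1\wedge(L+1-\Lambda)_+,\qquad\CL:=\{\Lambda\le L+1\}.
\]
The cutoff $\zeta$ is $1$-Lipschitz for $\Lambda$, vanishes off $\CL$, and
$\E\zeta\to1$. So if $V$ is bounded by $c$ and $c$-Lipschitz for $\Lambda$ on
$\CL$ only, then $\zeta V$ satisfies the hypothesis of \eqref{eq:conc}
everywhere.

The following deterministic bounds are proved in Section \ref{sec:path}. We write
$\osc_\delta U$ for the largest change in $U$ when each of its time arguments
moves by at most $\delta$, measured by $|\cdot|$ when $U=\BB$.

\begin{lem}\label{lem:path}
{\rm(a)} For every $\omega$, each system has a unique solution on $[0,T]$, and
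$\sup_t|\bx_t|+\|U_N\|_\infty\le c(1+\Lambda)^c$ for $U_N\in\CU_N$.

\noindent{\rm(b)} In the reference system, for $\omega,\omega'\in\CL$ and
$U_N\in\CU_N$,
\[
\|U_N(\omega)-U_N(\omega')\|_\infty\le c\Lambda(\omega-\omega'),\qquad
\osc_\delta U_N\le c(\delta+\osc_\delta\BB).
\]
{\rm(c)} For $\omega\in\CL$, passing from the reference system to any other
changes each $U_N\in\CU_N$ by at most $c(N^{-1}+|E-\Es|+|G-\Gs|)$ in
$\|\cdot\|_\infty$.
\end{lem}

Propositions \ref{prop:self}--\ref{prop:limit} refer to the reference system.
Its linearized flow is the $N\times N$ matrix $\BM(s,u)$ given by
\[
\partial_s\BM(s,u)=D\BF(\bx_s)\BM(s,u)\quad(s\ge u),\qquad\BM(u,u)=\BI,\qquad
\BM(s,u)=0\quad(s<u).
\]
We define
\[
R_N(s,u):=N^{-1}\Tr\BM(s,u).
\]
By \eqref{eq:Hbd} and Lemma \ref{lem:path}(a), $\|D\BF(\bx_s)\|_\op\le c$ on
$\CL$. As $\partial_u\BM(s,u)=-\BM(s,u)D\BF(\bx_u)$, Gronwall's lemma shows that
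on $\CL$,
\begin{equation}\label{eq:Mbd}
\|\BM(s,u)\|_\op\le c,\qquad R_N\text{ is $c$-Lipschitz on }\Delta_T,\qquad
R_N(s,s)=1 .
\end{equation}
For $U_N\in\CU_N\cup\{R_N\}$ set $\bar U_N:=\E[\zeta U_N]$.

\begin{prop}\label{prop:self}
The functions $\bar U_N$, $U_N\in\CU_N$, are uniformly bounded and equicontinuous
on $[0,T]^2$, and so are the $\bar R_N$ on $\Delta_T$. For $U_N\in\CU_N$ we have
$\E[\zeta\|U_N-\bar U_N\|_\infty]\to0$.
\end{prop}

Next come the two integrations by parts, which replace the conditioning on the
trajectory.

\begin{prop}\label{prop:ibp}
Let $s,t\in[0,T]$, $\theta\in[0,1]$, $\by\in\{\bx_t,\BB_t,\bs\}$ and
$\bz:=\bx_s+\theta\by$. Put $R_N^\by(u):=R_N(t,u)$ if $\by=\bx_t$, and
$R_N^\by:=0$ otherwise. Then, with errors bounded by $c/N$,
\begin{align}
\bar\chi_N(s,t)&=\int_0^t\bar R_N(s,u)\,du+O(N^{-1}),\label{eq:ibpB}\\
-\frac1N\E[\zeta H_o(\bz)]&=\beta\int_0^T\E\Big[\zeta\big(R_N(s,u)+\theta R_N^\by(u)\big)
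\Phi(\bz\cdot\bx_u,\bz\cdot\bs,\bx_u\cdot\bs)\Big]du+O(N^{-1}).\label{eq:ibpJ}
\end{align}
\end{prop}

\begin{prop}\label{prop:limit}
Let $(C,\chi,q,H,R)$ be a uniform limit of
$(\bar C_N,\bar\chi_N,\bar q_N,\bar H_N,\bar R_N)$ along a subsequence, and let
$K(s):=C(s,s)$. Then $\chi(s,t)=\int_0^tR(s,u)\,du$, and $(R,C,q,K,H)$ is a
Lipschitz solution of \eqref{eq:R}--\eqref{eq:bc} on $\Delta_T$.
\end{prop}

\begin{prop}\label{prop:uniq}
The system \eqref{eq:R}--\eqref{eq:bc} has at most one bounded continuous
solution.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
By Proposition \ref{prop:self} and the Arzel\`a--Ascoli theorem, every
subsequence of $(\bar C_N,\bar\chi_N,\bar q_N,\bar H_N,\bar R_N)$ has a uniform
limit point. Propositions \ref{prop:limit} and \ref{prop:uniq} give (a), and show
that the whole sequence converges to the solution.

Let $\err_N^o$ be the value of $\err_N(\bs)$ in the reference system. By
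Proposition \ref{prop:self}, $\E[\zeta\err_N^o]\to0$. By Lemma \ref{lem:path}(b)
we may apply \eqref{eq:conc} to $\zeta\err_N^o$, so for all large $N$,
\[
\P(\zeta\err_N^o>\epsilon/2)\le2e^{-N\epsilon^2/c}.
\]
Now take the system with $f'$ and $|E-\Es|+|G-\Gs|\le\delta\le1$. On
$\{\Lambda\le L\}$ we have $\zeta=1$, and Lemma \ref{lem:path}(c) gives
$|\err_N(\bs)-\err_N^o|\le c(N^{-1}+\delta)$. For small $\delta$ and large $N$
this is below $\epsilon/2$, so the probability in \eqref{eq:exp} is at most
$2e^{-N}+2e^{-N\epsilon^2/c}$. Decreasing $\delta$ yields (c).

The almost sure convergence in (b) follows from (c) by the Borel--Cantelli lemma,
for any coupling of the different values of $N$. By Lemma \ref{lem:path}(a) and
\eqref{eq:tail}, every moment of $\|U_N\|_\infty$ is bounded in $N$, whence the
convergence in $L_p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}\label{sec:path}
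The path $\by_t:=\bx_t-\BB_t$ solves $\dot\by_t=\BF(\by_t+\BB_t)$, an ordinary
differential equation with locally Lipschitz right side. Its unique maximal
solution is adapted to $\BB$, so no stochastic calculus is needed. Let
$\gamma:=1\vee(4k-m)^{-1}$ and suppose that $|\by_t|\ge c_0(1+\Lambda)^\gamma$,
with $c_0\ge2$ a large constant. Then $|\BB_t|\le\frac12|\by_t|$, so that
$\frac12|\by_t|\le|\bx_t|\le\frac32|\by_t|$ and
$\bx_t\cdot\by_t\ge\frac12|\by_t|^2$. As $4k>m\ge2$, we get from \eqref{eq:f} and
\eqref{eq:Hbd} that
\[
\by_t\cdot\dot\by_t\le-c^{-1}|\by_t|^{4k}+c(1+\Lambda)|\by_t|^m<0 .
\]
Since $|\by_0|=1$, the norm $|\by_t|$ never exceeds $c_0(1+\Lambda)^\gamma$.
Together with \eqref{eq:Hbd} this proves (a).

In particular, for $\omega\in\CL$ all solutions stay in a ball
$\{|\bx|\le c\}$. On this ball $\BF$ and $N^{-1}H_o$ are bounded by $c$ and
$c$-Lipschitz for $|\cdot|$, by \eqref{eq:Hbd}. As $H_o$ is linear in $\BJ$, the
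same bound shows that replacing $\omega$ by $\omega'$ changes them there by at
most $c\Lambda(\omega-\omega')$. Changing the system changes $\BF$ and $\sv$
there by at most $c(N^{-1}+|E-\Es|+|G-\Gs|)$. By Gronwall's lemma applied to
\eqref{eq:int}, the path $\bx$ changes, in $\sup_t|\cdot|$, by at most a constant
times these respective amounts. Also
$|\bx_s-\bx_t|\le c|s-t|+|\BB_s-\BB_t|$. Each $U_N\in\CU_N$ is an inner product
of two vectors of norm $|\cdot|\le c$, or equals
$\sv(q_N(s))-N^{-1}H_o(\bx_s)$, so (b) and (c) follow.\qed

\subsection{Proof of Proposition \ref{prop:self}}
The claim about $\bar R_N$ is immediate from \eqref{eq:Mbd}. Let $\delta\le1$.
Covering $[0,T]$ by the intervals $[j\delta,(j+2)\delta]$ and using Doob's
inequality,
\[
\E(\osc_\delta\BB)^4\le c\delta^{-1}\E\sup_{t\le2\delta}|\BB_t|^4\le c\delta .
\]
By Lemma \ref{lem:path}, for $U_N\in\CU_N$ we thus have
$\|\bar U_N\|_\infty\le c$ and
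$\osc_\delta\bar U_N\le\E[\zeta\osc_\delta U_N]\le c\delta^{1/4}$. For fixed
$(s,t)$, \eqref{eq:conc} gives
$\E|\zeta U_N(s,t)-\bar U_N(s,t)|\le cN^{-1/2}$. Summing over a grid of mesh
$\delta$,
\[
\E\|\zeta U_N-\bar U_N\|_\infty\le c\delta^{1/4}+c\delta^{-2}N^{-1/2}.
\]
Let $N\to\infty$ and then $\delta\to0$, and note that
$\zeta\|U_N-\bar U_N\|_\infty\le\|\zeta U_N-\bar U_N\|_\infty+c(1-\zeta)$.\qed

\subsection{Proof of Proposition \ref{prop:uniq}}
Denote the right sides of \eqref{eq:R}--\eqref{eq:K} by $\sA_R(s,t)$,
$\sA_C(s,t)$, $\sA_q(s)$ and $\sA_K(s)$. The integrated equations read
\begin{align*}
R(s,t)&=1+\int_t^s\sA_R(u,t)\,du,& C(s,t)&=K(t)+\int_t^s\sA_C(u,t)\,du,\\
q(s)&=q_o+\int_0^s\sA_q(u)\,du,& K(s)&=1+\int_0^s\sA_K(u)\,du .
\end{align*}
Given two bounded solutions, let $\mathsf D(s)$ be the largest difference between
their components $(R,C,q,K)$ over $\Delta_s$. As $C$ is symmetric, each integrand
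at time $u$ involves only the values of the solution on $\Delta_u$. As $f'$ is
locally Lipschitz and $\nu,\sv_\star$ are polynomials, the integrands of the two
solutions differ by at most $\kappa\mathsf D(u)$, for some finite $\kappa$. Hence
$\mathsf D(s)\le2\kappa\int_0^s\mathsf D(u)\,du$, and $\mathsf D\equiv0$ by
Gronwall's lemma. Finally, \eqref{eq:H} determines $H$.\qed

\section{Proof of Propositions \ref{prop:ibp} and \ref{prop:limit}}\label{sec:ibp}

\subsection{Proof of Proposition \ref{prop:ibp}}
We integrate by parts in a finite-dimensional standard Gaussian vector $\xi$,
keeping fixed the part of $\omega$ that is independent of it. There are two
choices. One is $\xi=\BJ$. The other, for $t>0$, is $\xi=\BB_t/\sqrt t$, in which
case $\BB_u=\widetilde\BB_u+t^{-1/2}(u\wedge t)\xi$ with $\widetilde\BB$
independent of $\xi$. In both cases $\zeta$ is $cN^{-1/2}$-Lipschitz in $\xi$ for
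the Euclidean norm.

Let $\BV$ be a vector of the same dimension as $\xi$ which is $C^1$ in $\xi$.
Suppose that on $\CL$ it has bounded derivatives and $\|\BV\|\le c\sqrt N$. Then
$\zeta\BV$ is bounded and Lipschitz in $\xi$, so
\begin{equation}\label{eq:stein}
\E[\zeta\langle\xi,\BV\rangle]
=\E[\zeta\dv_\xi\BV]+\E\langle\nabla_\xi\zeta,\BV\rangle
=\E[\zeta\dv_\xi\BV]+O(1).
\end{equation}
Since $\BF$ is $C^1$, the solution of \eqref{eq:int} is $C^1$ in $\xi$.
Differentiating \eqref{eq:int} and using variation of constants, we find for the
two choices, respectively,
\begin{equation}\label{eq:var}
\frac{\partial\bx_s}{\partial J_\alpha}
=-\beta\int_0^T\BM(s,u)\nabla\phi_\alpha(\bx_u)\,du,\qquad\quad
\frac{\partial\bx_s}{\partial\xi}=\frac1{\sqrt t}\int_0^t\BM(s,u)\,du .
\end{equation}
For fixed $N$ these derivatives are bounded on $\CL$, by \eqref{eq:Mbd}.

Take first $\xi=\BB_t/\sqrt t$ and $\BV=\sqrt t\,\bx_s$. Then
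$\langle\xi,\BV\rangle=N\chi_N(s,t)$ and $\dv_\xi\BV=N\int_0^tR_N(s,u)\,du$, so
\eqref{eq:stein} is \eqref{eq:ibpB}. (The case $t=0$ is trivial.)

Take next $\xi=\BJ$ and $\BV=(\phi_\alpha(\bz))_{\alpha\le d}$. Then
$\langle\xi,\BV\rangle=H_o(\bz)$, and $\|\BV\|^2\le cN$ on $\CL$ by
\eqref{eq:Gamma}. Set $\BM_u:=\BM(s,u)+\theta\BM(t,u)$ if $\by=\bx_t$, and
$\BM_u:=\BM(s,u)$ otherwise. As $\BB_t$ and $\bs$ do not depend on $\BJ$, the
chain rule and \eqref{eq:var} give
\begin{equation}\label{eq:div}
\dv_\xi\BV=-\beta\int_0^T\sum_\alpha
\big\langle\nabla\phi_\alpha(\bz),\BM_u\nabla\phi_\alpha(\bx_u)\big\rangle\,du .
\end{equation}
Differentiating \eqref{eq:Gamma} once in each argument, we have for any
$\bz,\bx\in\R^N$,
\[
\sum_\alpha\partial_i\phi_\alpha(\bz)\,\partial_j\phi_\alpha(\bx)
=\Phi\,\delta_{ij}+\frac1N\big[\Gamma_{rr}\,x^iz^j+\Gamma_{rb}\,x^i\sigma^j
+\Gamma_{ra}\,\sigma^iz^j+\Gamma_{ab}\,\sigma^i\sigma^j\big],
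\]
where $\Phi$ and the second derivatives of $\Gamma$ are evaluated at
$(\bz\cdot\bx,\bz\cdot\bs,\bx\cdot\bs)$. The integrand in \eqref{eq:div} is
therefore
\[
\Phi\Tr\BM_u+\Gamma_{rr}\,\bx_u\cdot\BM_u\bz+\Gamma_{rb}\,\bx_u\cdot\BM_u\bs
+\Gamma_{ra}\,\bs\cdot\BM_u\bz+\Gamma_{ab}\,\bs\cdot\BM_u\bs .
\]
On $\CL$ the last four terms are bounded by $c$, thanks to \eqref{eq:Mbd}, while
$\Tr\BM_u=N(R_N(s,u)+\theta R_N^\by(u))$. Dividing \eqref{eq:stein} by $-N$
yields \eqref{eq:ibpJ}.\qed

\subsection{Proof of Proposition \ref{prop:limit}}
All limits are along the given subsequence. Since $\E\zeta\to1$, the conditions
\eqref{eq:bc} hold, and \eqref{eq:ibpB} gives $\chi(s,t)=\int_0^tR(s,u)\,du$. By
Proposition \ref{prop:self}, each $U_N\in\CU_N$ converges in probability. With
the law of large numbers for $\BB_u\cdot\BB_t$ and $\BB_u\cdot\bs$, this
identifies the limits in probability $C^\by(u)$, $q^\by$ and $B^\by(u)$ of
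$\bx_u\cdot\by$, $\bs\cdot\by$ and $\BB_u\cdot\by$. We list them together with
the limit $R^\by(u)$ of $\E[\zeta R_N^\by(u)]$:
\[
\begin{array}{c|cccc}
\by&C^\by(u)&q^\by&B^\by(u)&R^\by(u)\\ \hline
\bx_t&C(u,t)&q(t)&\chi(t,u)&R(t,u)\\
\BB_t&\chi(u,t)&0&u\wedge t&0\\
\bs&q(u)&\qs^2&0&0
\end{array}
\]
In \eqref{eq:ibpJ} the factor $\Phi$ is bounded on $\CL$ and converges in
probability to a constant, and the traces are bounded on $\CL$. So by bounded
convergence, for each $\theta\in[0,1]$,
\begin{equation}\label{eq:poly}
-\frac1N\E[\zeta H_o(\bx_s+\theta\by)]\to\beta\int_0^T
\big(R(s,u)+\theta R^\by(u)\big)\,
\Phi\big(C(s,u)+\theta C^\by(u),\,q(s)+\theta q^\by,\,q(u)\big)\,du .
\end{equation}
Taking $\theta=0$ gives \eqref{eq:H}.

Both sides of \eqref{eq:poly} are polynomials in $\theta$ of degree at most $m$.
By Lagrange interpolation their coefficients converge as well. The coefficient of
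$\theta$ on the left is $-\E[\zeta\,\nabla H_o(\bx_s)\cdot\by]$. Adding the other
two terms of $\BF$, which converge in probability, we find that
$\E[\zeta\,\BF(\bx_s)\cdot\by]$ tends to
\begin{align*}
\sA^\by(s):={}&-f'(K(s))C^\by(s)+\beta q^\by\sv_\star'(q(s))
+\beta^2\int_0^TR^\by(u)\,\Phi(C(s,u),q(s),q(u))\,du\\
&+\beta^2\int_0^sR(s,u)\Big[\nu''(C(s,u))C^\by(u)
-\frac{q^\by\nu''(q(s))\nu'(q(u))}{\nu'(\qs^2)}\Big]du .
\end{align*}
Take the product of \eqref{eq:int} with $\by$, multiply by $\zeta$ and average.
By bounded convergence,
\begin{equation}\label{eq:master}
C^\by(s)=C^\by(0)+B^\by(s)+\int_0^s\sA^\by(u)\,du,\qquad s,t\in[0,T].
\end{equation}
It remains to read \eqref{eq:master} for each row of the table.

For $\by=\bs$ we have $\sA^\by=\sA_q$, and \eqref{eq:master} is \eqref{eq:q}.

For $\by=\bx_t$ we have $\sA^\by(s)=\sA_C(s,t)$, where the right side of
\eqref{eq:C} defines $\sA_C$ as a continuous function on all of $[0,T]^2$. Since
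$B^\by(s)=\chi(t,s)$ is constant in $s\ge t$, we get \eqref{eq:C}. Further, for
$t\le s$, using \eqref{eq:master} with $\by=\bx_s$ and with $\by=\bx_t$,
\[
K(s)-K(t)=[C(s,s)-C(t,s)]+[C(s,t)-C(t,t)]
=\int_t^s\big[R(s,u)+\sA_C(u,s)+\sA_C(u,t)\big]du .
\]
By continuity $K'(s)=1+2\sA_C(s,s)$, which is \eqref{eq:K}.

For $\by=\BB_t$, substituting $\chi(u,t)=\int_0^tR(u,\tau)\,d\tau$ gives
$\sA^\by(u)=\int_0^{t\wedge u}\sA_R(u,\tau)\,d\tau$. By Fubini's theorem,
\eqref{eq:master} then says that for $t\le s$,
\[
\int_0^tR(s,\tau)\,d\tau=\int_0^t\Big[1+\int_\tau^s\sA_R(u,\tau)\,du\Big]d\tau .
\]
Both integrands are continuous in $\tau\in[0,s]$. They are thus equal, which is
\eqref{eq:R}.

Finally, $R$ is Lipschitz on $\Delta_T$ by \eqref{eq:Mbd}. The functions $q$, $C$
and $K$ are Lipschitz by \eqref{eq:master} and the symmetry of $C$, hence so is
$H$ by \eqref{eq:H}.\qed

\section{Critical points and the proof of Theorem \ref{thm:uncond}}\label{sec:crit}

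Write $\nsp$ and $\nsp^2$ for the gradient and Hessian on the sphere $\qs\SN$.
The field $H_\BJ$ is smooth, and $\nsp H_\BJ(\bs)$ is a centered Gaussian vector
of non-degenerate covariance $\nu'(\qs^2)\BI$. The weighted Kac--Rice formula
\cite[Theorem 6.4 and Proposition 6.5]{AW}, applied in charts, states that for
bounded continuous $\Psi$ on $\qs\SN\times\R^d$,
\begin{equation}\label{eq:KR}
\E\sum_{\bs:\,\nsp H_\BJ(\bs)=0}\!\!\Psi(\bs,\BJ)
=\kappa_N\int_{\qs\SN}\E\Big[|\det\nsp^2H_\BJ(\bs)|\,\Psi(\bs,\BJ)\,\Big|\,
\nsp H_\BJ(\bs)=0\Big]d\bs,
\end{equation}
where $\kappa_N:=(2\pi\nu'(\qs^2))^{-(N-1)/2}$ and $d\bs$ is the surface measure.
Each side is the integral of $\Psi$ against a finite measure on
$\qs\SN\times\R^d$. The two measures coincide, so \eqref{eq:KR} holds for every
bounded Borel $\Psi$. In particular, we need no continuity of the dynamics in
$\bs$.

The bound \eqref{eq:exp} is exponential in $N$, so a crude estimate on the
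determinant is enough. We obtain it by the familiar regularization of the
logarithm (compare \cite{BBM}).

\begin{lem}\label{lem:det}
For all $\bs\in\qs\SN$ and admissible $(E,G)$, the variable
$\mathcal D:=|\det\nsp^2H_\BJ(\bs)|$ satisfies
\[
\E[\mathcal D^2\,|\,\cpt(E,G,\bs)]^{1/2}
\le e^{cN^{2/3}}\,\E[\mathcal D\,|\,\cpt(E,G,\bs)] .
\]
\end{lem}

\begin{proof}
Rotate so that $\bs$ lies on the first axis. On $\cpt(E,G,\bs)$ we have
$\nsp^2H_\BJ(\bs)=\BW+G\BI$, where
$\BW:=(\partial_i\partial_jH_\BJ(\bs))_{i,j\ge2}$. The matrix $\BW$ involves only
couplings with exactly two indices different from $1$, whereas $H_\BJ(\bs)$ and
$\nabla H_\BJ(\bs)$ involve only those with at most one. So the conditioning does
not affect $\BW$, and we omit it from the notation. By \eqref{eq:cov}, $\BW$ has
the law of $(\nu''(\qs^2)/2N)^{1/2}(\BX+\BX^{\mathsf T})$, for an
$(N-1)\times(N-1)$ matrix $\BX$ of i.i.d.\ standard Gaussians.

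Let $\lambda_i$ be the eigenvalues of $\BW+G\BI$, and set
\[
\eta:=N^{-1/3},\qquad V:=\sum_i\log(|\lambda_i|\vee\eta)\ge\log\mathcal D .
\]
By the Hoffman--Wielandt inequality, $V$ is a $(c/\eta)$-Lipschitz function of
$\BX$ for the Hilbert--Schmidt norm. Gaussian concentration thus gives
\[
\E[\mathcal D^2]^{1/2}\le\E[e^{2V}]^{1/2}\le\exp(\E V+c\eta^{-2}).
\]
For the lower bound, recall that for $n\times n$ matrices $\BX$ as above, the
expected number of eigenvalues of $(\BX+\BX^{\mathsf T})/\sqrt{2n}$ in any
interval $I$ is at most a universal constant times $n|I|$ (see
\cite[Theorem 1, (1.8)]{APSSS}). Hence, whatever the value of $G$,
\[
\E[V-\log\mathcal D]=\int_0^\eta\E\#\{i:|\lambda_i|\le r\}\,\frac{dr}r\le cN\eta .
\]
By Jensen's inequality $\E\mathcal D\ge\exp(\E V-cN\eta)$. It remains to note
that $\eta^{-2}=N\eta=N^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uncond}]
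The function $\pi(\bs,\BJ):=\P_{\BJ,\bs}(\err_N(\bs)>\epsilon)$ is Borel and
takes values in $[0,1]$. Let $S_N:=\sum_{\bs\in\Crt}\pi(\bs,\BJ)$. Recall the
vector $Y$ from the proof of Lemma \ref{lem:field}. It is independent of
$\nsp H_\BJ(\bs)$, and the law $\mu_N$ of $-Y/N$ is carried by the admissible
pairs. Apply \eqref{eq:KR} to $\Psi=\pi\,\mathbf 1\{-Y/N\in I_N\times I_N'\}$ and
condition further on $Y$, to get
\[
\E S_N=\kappa_N\int_{\qs\SN}d\bs\int_{I_N\times I_N'}
\E[\mathcal D\,\pi\,|\,\cpt(E,G,\bs)]\,d\mu_N(E,G).
\]
The same formula with $\pi$ replaced by $1$ gives $\E\#\Crt$. For large $N$, the
bound \eqref{eq:exp} applies to all admissible $(E,G)\in I_N\times I_N'$, and
says that $\E[\pi\,|\,\cpt(E,G,\bs)]\le e^{-\delta N}$. Since $\pi^2\le\pi$, the
Cauchy--Schwarz inequality and Lemma \ref{lem:det} yield
\[
\E[\mathcal D\,\pi\,|\,\cpt(E,G,\bs)]
\le e^{cN^{2/3}-\delta N/2}\,\E[\mathcal D\,|\,\cpt(E,G,\bs)] .
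\]
Integrating, we obtain \eqref{eq:annealed}, with $\delta/3$ in place of $\delta$.

Now assume \eqref{eq:count}. It implies at once that $\P(\Crt\ne\emptyset)\to1$.
For any $a,r>0$, by Markov's inequality,
\[
\P(S_N>r\,\#\Crt)\le\P(\#\Crt\le a\,\E\#\Crt)+\frac{\E S_N}{ra\,\E\#\Crt}.
\]
Letting $N\to\infty$ and then $a\downarrow0$ proves \eqref{eq:quenched}.
\end{proof}

\end{document}
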